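# Sharp Penalty Weights for Differentiable Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable causal discovery (DCD) scores a model by the product of its conditional distributions. When the graph has cycles, this product need not have total mass one, and a cyclic model can outscore the true distribution. Methods such as SDCD counter this with an acyclicity penalty of increasing weight. In this paper, we ask how much mass cycles can create, and what weight cancels it. We prove that the mass is at most the permanent $\operatorname{per}(I+B)$, where $B$ records the influence of each variable on each conditional. The bound holds for arbitrary conditionals on arbitrary spaces, and it is sharp for binary variables. Its proof uses Bézout's theorem. For binary models, we deduce that a power series trace constraint with coefficients $a_k$ needs exactly the weight $\max_{2\le k\le d}1/(ka_k)$. This is $1$ for the log-determinant and $(d-1)!$ for the matrix exponential. The spectral constraint needs a weight of order $d$, both for binary models and for the networks used by SDCD. The same bound extends the Azuma–Hoeffding inequality to cyclic dependence.

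## 1. Introduction

Score-based causal discovery looks for the directed acyclic graph (DAG) that best explains a dataset. Its justification is that, in expectation, no probability distribution has a higher log-likelihood than the true one.

Differentiable causal discovery (Zheng et al., 2018) enlarges the search to cyclic graphs. It gives each variable a conditional $p_j(x_j\mid x_{-j})$ and maximizes $\sum_j\log p_j$, minus a penalty $\gamma h(A)$ on the cycles of a weighted adjacency matrix $A$. Nazaret et al. (2024) organized the usual choices of $h$ into the family of power series trace (PST) constraints and showed that they are numerically unstable. Their method, SDCD, uses the spectral radius instead. It starts from $\gamma=0$ and raises $\gamma$ linearly.

Nazaret et al. write their model as $p\propto\prod_jp_j$. The constant hidden in this notation,
$$Z=\int\prod_{j=1}^d p_j(x_j\mid x_{-j}),$$
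does not appear in the score. It equals one on DAGs, but it can be exponentially large elsewhere. A cyclic model thus receives a bonus of $\log Z$, whatever the data.

In this paper, we ask whether the acyclicity constraints control this bonus. This is not evident. The constraints see one number per ordered pair of variables, while $Z$ depends on interactions of every order. We show that the pairwise numbers suffice.

Our contributions are the following.

- We prove that $Z\le\operatorname{per}(I+B)$, where $B$ is the influence matrix. For every $B$ with column sums at most one, a binary model attains the bound.
- We find the exact weight at which each PST constraint cancels the bonus of binary models, under any edge mask.
- We show that the spectral constraint needs a weight of order $d$. Above a sufficient weight, the penalized population problem has the same solutions as the constrained one.
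- We derive a form of Azuma's inequality that needs no ordering of the variables. The cost of cycles is measured by the spectrum of the influence matrix.

**Related Work.** Wei et al. (2020) and Ng et al. (2022) explain why the standard smooth constraints drive penalty weights to infinity. The spectral constraint is due to Lee et al. (2019), and Bello et al. (2022) develop the log-determinant constraint.

The closest work in causal discovery is Ng et al. (2020). For linear Gaussian models, they restore the normalizer, which is a determinant, and show that soft penalties suffice. Sethuraman et al. (2023) use the Jacobian determinant for contractive nonlinear models. Both rely on a change of variables, which is unavailable for discrete or discontinuous conditionals.

On finite spaces, $Z$ is the expected number of solutions of a cyclic structural model. Ferradini et al. (2025) use it to define the distribution of such a model and study the case $Z=1$. Fixed-point bounds for finite networks give $Z\le q^\tau$, where $q$ is the alphabet size and $\tau$ is the feedback vertex number (Riis, 2007; Aracena, 2008). This bound ignores the strength of the edges.

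The closest inequality to ours comes from learning theory. To answer a question of Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026a, Lemma 3) bound $Z$ by a constant for binary conditionals that are close to uniform and have all influences at most $c/d$, with $c\le1/(2e+2)$. They use a second-moment count of fixed points. Our bound allows any influence matrix and any state space. In their setting, it gives the optimal constant for every $c<1$ (Remark 3.4).

Our proof follows the polynomial method in encoding weights as orders of vanishing (Dvir et al., 2013). Root counts given by permanents have been used before to bound the number of mixed Nash equilibria (McKelvey and McLennan, 1997).

## 2. Background and Notations

We follow the setting of Nazaret et al. (2024), with $d\ge2$ variables.

### 2.1 Models and Scores

**Models.** Variable $x_j$ takes values in a probability space $(\mathcal X_j,\mu_j)$. Densities are taken with respect to the $\mu_j$ and their product $\mu$. A variable is *binary* if $\mu_j$ is uniform on $\{-1,1\}$.

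A *model* $\theta$ is a list of measurable functions $p_j(x_j\mid x_{-j};\theta)\ge0$, each integrating to one in $x_j$ for every $x_{-j}$. A *model class* equips each of its models with a matrix $A_\theta\in\mathbb R_{\ge0}^{d\times d}$ with zero diagonal. For $i\neq j$, we require that $p_j$ does not depend on $x_i$ when $A_{\theta,ij}=0$. The *mass* of a model is $Z(\theta)=\int\prod_jp_j\,d\mu$.

**Data.** The data come from a causal graphical model (CGM) on a DAG, with conditionals $p_j^*$. Regime $t$ has proportion $\pi_t>0$ and applies a perfect intervention to a set $I_t$, which may be empty. Its density is
$$p^*(x;t)=\prod_{j\notin I_t}p^*_j(x_j\mid x_{\mathrm{pa}_j})\prod_{j\in I_t}p_j^*(x_j;t).$$

**Scores.** The population score is
$$S(\theta)=\sum_t\pi_t\,\mathbb E_{p^*(x;t)}\Big[\log\prod_{j\notin I_t}p_j(x_j\mid x_{-j};\theta)\Big].$$
We write $S^*$ for the score of the true conditionals and assume that it is finite. With observational data and $0<Z(\theta)<\infty$,
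$$S(\theta)-S^*=\log Z(\theta)-D_{KL}\Big(p^*\,\Big\|\,\frac{\prod_jp_j}{Z(\theta)}\Big).\tag{1}$$
By the chain rule, every positive density is the distribution of a CGM. So a model with positive conditionals outscores the truth by exactly $\log Z(\theta)$ when $p^*\propto\prod_jp_j$.

### 2.2 Acyclicity Constraints

A *PST constraint* is $h_a(A)=\sum_{k\ge1}a_k\operatorname{Tr}A^k$, where all $a_k\ge0$ and $a_1,\dots,a_d>0$. We assume that $\sum_k a_kz^k$ has a positive radius of convergence, and we set $h_a=+\infty$ where the sum diverges. The *spectral constraint* $h_\rho(A)$ is the spectral radius of $A$. Each of these functions vanishes exactly on acyclic matrices.

## 3. The Mass of a Cyclic Model

In this section, we bound the mass by a permanent and then compare the permanent with the acyclicity constraints.

### 3.1 The Permanent Bound

**Definition 3.1 (Influence matrix).** The influence matrix of functions $f_1,\dots,f_d$ on $\prod_i\mathcal X_i$ has entries $B_{jj}=0$ and, for $i\neq j$,
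$$B_{ij}=c_i\,\sup\big\{|f_j(x)-f_j(x')|:\ x_{-i}=x'_{-i}\big\}.$$
Here $c_i=1-1/q_i$ if $\mathcal X_i$ has $q_i$ points and $\mu_i$ is uniform, and $c_i=1$ otherwise. We write $B_\theta$ for the influence matrix of the conditionals of $\theta$.

For binary variables, $B_{\theta,ij}$ is the largest change in the conditional probability of $x_j=1$ caused by flipping $x_i$. This is the interdependence matrix of Dobrushin (1968).

Recall that $\operatorname{per}M=\sum_\sigma\prod_jM_{\sigma(j)j}$, where $\sigma$ ranges over all permutations.

**Theorem 3.2 (Permanent bound).** *Let $f_1,\dots,f_d\ge0$ be measurable, with $\int f_j\,d\mu_j\le1$ for every $j$ and every $x_{-j}$. If their influence matrix $B$ is finite, then*
$$\int\prod_{j=1}^df_j\,d\mu\ \le\ \operatorname{per}(I+B).$$
*In particular, $Z(\theta)\le\operatorname{per}(I+B_\theta)$.*

The proof is in Appendix A.1. On a finite space, we build $d$ polynomials whose common zeros form one cluster near each configuration $x$. The size of that cluster is asymptotically proportional to $\prod_jf_j(x)$. Normalization bounds the degree of the $j$th polynomial in its own variable, and the influences bound its other degrees. Bézout's theorem then bounds the total number of zeros.

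When $B$ is acyclic, the permanent equals one, which is the mass of a Bayesian network. The bound is also attained on cyclic graphs.

**Theorem 3.3 (Sharpness).** *Let $B\ge0$ have zero diagonal and column sums at most one. The binary model*
$$p_j(x_j\mid x_{-j})=1+x_j\sum_iB_{ij}x_i\tag{2}$$
*has influence matrix $B$ and mass $\operatorname{per}(I+B)$.*

The proof is in Appendix A.2. For these matrices, no higher-order interaction creates more mass than the linear model does.

**Remark 3.4.** Suppose that all influences are at most $c/d$ with $c<1$. Let $D_k$ be the number of derangements of $k$ objects. Then
$$Z\le\sum_{k=0}^d\binom dkD_k\Big(\frac cd\Big)^k\le\sum_{k\ge0}\frac{D_kc^k}{k!}=\frac{e^{-c}}{1-c}.$$
By Theorem 3.3, the first sum is attained for every $c\le 1$. It increases to the second sum as $d\to\infty$. Hence the constant is optimal, and no dimension-free bound exists at $c=1$.

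### 3.2 Comparison with Acyclicity Constraints

**Lemma 3.5.** *Let $A\ge0$ have zero diagonal, and let $\mathcal L$ be the set of lengths of its simple cycles. Then*
$$\log\operatorname{per}(I+A)\le\sum_{k\in\mathcal L}\frac{\operatorname{Tr}A^k}{k}\qquad\text{and}\qquad\operatorname{per}(I+A)\le\big(1+h_\rho(A)^2\big)^{d/2}.$$

The proof is in Appendix A.3. For even $d$, model (2) on $d/2$ disjoint 2-cycles of edge weight $r$ attains the second bound. This determines what a small spectral radius guarantees.

**Corollary 3.6.** *For even $d$ and $0\le r\le1$, the largest mass of a binary model with $h_\rho(B_\theta)\le r$ is $(1+r^2)^{d/2}$.*

## 4. Sufficient Penalty Weights

We now find the weights at which a penalty cancels the bonus.

**Definition 4.1 (Sufficient weight).** A weight $\gamma>0$ is *sufficient* for $h$ on a model class if
$$S(\theta)-\gamma h(A_\theta)\le S^*$$
for every model in the class, every true CGM, and every set of regimes. The *threshold* $\gamma^*(h)$ is the infimum of the sufficient weights.

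The threshold depends on the scale of $A_\theta$. We call a class *$\kappa$-calibrated* if $B_\theta\le\kappa A_\theta$ entrywise. For example, binary logistic models with logits $b_j+\sum_iW_{ij}x_i$ and $A_\theta=|W|$ are $\tfrac12$-calibrated. The *full binary class* consists of all binary models, with $A_\theta=B_\theta$.

### 4.1 Thresholds for PST and Spectral Constraints

The first stage of SDCD restricts $A_\theta$ to a set $E$ of allowed edges, called the mask. Let $\mathcal L(E)$ be the set of lengths of the simple cycles in $E$, and assume that it is nonempty. Without a mask, $\mathcal L(E)=\{2,\dots,d\}$.

**Theorem 4.2 (PST threshold).** *On a $\kappa$-calibrated class with mask $E$, the weight $\max_{k\in\mathcal L(E)}\kappa^k/(ka_k)$ is sufficient for $h_a$. On the full binary class with mask $E$,*
$$\gamma^*(h_a)=\max_{k\in\mathcal L(E)}\frac1{ka_k}.$$

**Theorem 4.3 (Spectral threshold).** *On a $\kappa$-calibrated class, the weight $0.41\,\kappa d$ is sufficient for $h_\rho$, and $\kappa^2d/2$ is sufficient for $h_\rho^2$. On the full binary class,*
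$$\lfloor d/2\rfloor\log2\ \le\ \gamma^*(h_\rho)\ \le\ 0.41\,d,$$
*and $\gamma^*(h_\rho^2)=d/2$ for even $d$.*

Both theorems are proved in Appendix A.4. The lower bounds use only observational data, from DAGs with at most two parents per node. Table 1 evaluates the thresholds for the constraints listed by Nazaret et al. (2024).

| Name | $h(A)$ | $a_k$ | Threshold $\gamma^*$ |
|---|---|---|---|
| $h_{\exp}$ | $\operatorname{Tr}e^A-d$ | $1/k!$ | $(d-1)!$ |
| $h_{\log}$ | $-\log\det(I-A)$ | $1/k$ | $1$ |
| $h_{\mathrm{inv}}$ | $\operatorname{Tr}(I-A)^{-1}-d$ | $1$ | $1/2$ |
| $h_{\mathrm{binom}}$ | $\operatorname{Tr}(I+A)^d-d$ | $\binom dk$ | $1/d$ |
| $h_\rho$ | spectral radius | – | between $0.34\,d$ and $0.41\,d$ |
| $h_\rho^2$ | squared spectral radius | – | $d/2$ |

**Table 1.** Thresholds on the full binary class without a mask. The last two rows assume that $d$ is even.

Theorem 4.2 singles out the log-determinant. A penalty $\gamma h_a$ is sufficient exactly when its coefficients in degrees $2,\dots,d$ dominate those of $h_{\log}$. The normalizer of linear Gaussian models thus also governs binary models, which have no Jacobian.

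Masks affect the two kinds of constraints differently. A mask whose longest cycle has length $\ell$ lowers the threshold of $h_{\exp}$ to $(\ell-1)!$. In contrast, the lower bound for $h_\rho$ holds even when the mask consists of disjoint 2-cycles. The bonus adds up over components, while $h_\rho$ charges only for the worst one.

### 4.2 The SDCD Model Class

SDCD uses Gaussian conditionals with mean and variance
$$m_j=v_j^\top H_j+e_j,\qquad\sigma_j^2=\operatorname{softplus}(\tilde v_j^\top H_j+\tilde e_j),$$
where $H_j=\operatorname{sigmoid}\big(b_j+\sum_{i\ne j}W_{ij:}\,x_i\big)\in(0,1)^{10}$. Its adjacency matrix is $A_{\theta,ij}=\|W_{ij:}\|_2$.

This class is not calibrated, because a small weight can have a large effect on an extreme input. A separate argument shows that its threshold has the same order.

**Theorem 4.4.** *Fix $R_0>0$, and consider the SDCD models whose output parameters $v_j,e_j,\tilde v_j,\tilde e_j$ have entries in $[-R_0,R_0]$. On this class $\gamma^*(h_\rho)=\Theta(d)$, with constants that depend only on $R_0$.*

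The proof is in Appendix A.5. A schedule for $\gamma$ can therefore stop at a finite value that does not depend on the data. In the worst case, that value must grow linearly with the number of variables.

### 4.3 Theoretical Guarantees

The guarantees of Brouillard et al. (2020) and Nazaret et al. (2024) concern the problem
$$\max_\theta\ S(\theta)-\lambda|A_\theta|\quad\text{subject to }A_\theta\text{ acyclic},\tag{3}$$
where $|A_\theta|$ is the number of edges and $\lambda>0$ is small. We show that a finite penalty can replace the constraint.

Let $\Theta_0$ be the set of models with acyclic $A_\theta$ that reproduce every $p^*(\cdot\,;t)$ when combined with the true interventional factors.

**Theorem 4.5 (Exact penalty).** *Suppose that the parameter set is compact, $\theta\mapsto A_\theta$ is continuous, $S$ is upper semicontinuous with values in $[-\infty,\infty)$, and $\Theta_0\neq\varnothing$. Let $h$ be a PST constraint or $h_\rho$, and let $\gamma>\gamma^*(h)$. For all small enough $\lambda>0$, the maximizers of*
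$$S(\theta)-\lambda|A_\theta|-\gamma h(A_\theta)$$
*are exactly the models in $\Theta_0$ with the fewest edges. These are also the solutions of (3).*

The proof is in Appendix A.6. The full binary class meets the assumptions for every binary CGM. For that class, any weight above one on $h_{\log}$ gives exactly acyclic solutions, in every dimension.

## 5. A Cyclic Azuma–Hoeffding Inequality

Martingale concentration rests on the fact that an adapted product of factors with conditional mean one has mean one. Theorem 3.2 provides a substitute when no ordering makes the factors adapted.

**Theorem 5.1.** *Let $x\sim\mu$. Let $g_1,\dots,g_d$ be measurable, with $|g_j|\le M_j$ and $\int g_j\,d\mu_j=0$ for every $x_{-j}$. Let $B\ge 0$ have zero diagonal and dominate their influence matrix. Set $V=\sum_jM_j^2$, and let $\Lambda$ be the sum of the squared moduli of the eigenvalues of $B$. Then, for all $\eta,s>0$,*
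$$\mathbb E\,e^{\eta\sum_jg_j}\le e^{\eta^2V/2}\operatorname{per}(I+\eta B),$$
$$\mathbb P\Big(\sum_jg_j>\sqrt{2(V+\Lambda)s}+h_\rho(B)\,s\Big)\le e^{-s}.$$

The proof is in Appendix A.7. For acyclic $B$, we have $\Lambda=h_\rho(B)=0$, and the bound is that of Azuma and Hoeffding.

Sums of this form control the generalization error of stable algorithms (Bousquet et al., 2020). When changing one other coordinate changes each $g_j$ by at most $\beta$, Nguyen-Cung and Nguyen (2026a) bound the $L_p$ norm of the sum with an interaction term $16\,p\,d\beta$. For a general matrix of such differences, their interaction term in the tail is of order $\|B\|_F\,s$ (Nguyen-Cung and Nguyen, 2026b). Their results allow weaker boundedness assumptions, and the second covers Hilbert spaces.

For bounded real summands, Theorem 5.1 replaces the Frobenius norm by spectral quantities. We always have $h_\rho(B)\le\sqrt\Lambda\le\|B\|_F$, and the first two vanish on every DAG.

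## 6. Conclusion

The mass that cycles add to a product of conditionals is bounded by a permanent of pairwise influences. This gives the acyclicity constraints a statistical role: at explicit weights, they bound the amount by which a cyclic model can outscore the truth.

Two constants remain open. The first is the exact threshold of $h_\rho$ on binary models. For even $d$, our lower bound is exact among models with $h_\rho\le1$, but we have not closed the gap beyond that range. The second is the factor $c_i$ for non-binary spaces, which we do not know to be optimal. Our guarantees also concern global optima of the population score. Future work could study finite samples and the path followed by gradient methods.

## References

Aracena, J. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology*, 2008.

Bello, K., Aragam, B., and Ravikumar, P. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.

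Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

Brouillard, P., Lachapelle, S., Lacoste, A., Lacoste-Julien, S., and Drouin, A. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.

Dobrushin, R. L. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 1968.

Dvir, Z., Kopparty, S., Saraf, S., and Sudan, M. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing*, 2013.

Ferradini, C., Gitton, V., and Vilasini, V. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171, 2025.

Lee, H.-C., Danieletto, M., Miotto, R., Cherng, S. T., and Dudley, J. T. Scaling structural learning with NO-BEARS to infer causal transcriptome networks. *Pacific Symposium on Biocomputing 2020*, 2019.

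McKelvey, R. D. and McLennan, A. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory*, 1997.

Morgan, A. and Sommese, A. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 1987.

Nazaret, A., Hong, J., Azizi, E., and Blei, D. Stable differentiable causal discovery. *ICML*, 2024. arXiv:2311.10263.

Ng, I., Ghassami, A., and Zhang, K. On the role of sparsity and DAG constraints for learning linear DAGs. *NeurIPS*, 2020.

Ng, I., Lachapelle, S., Ke, N. R., Lacoste-Julien, S., and Zhang, K. On the convergence of continuous constrained optimization for structure learning. *AISTATS*, 2022.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

Nguyen-Cung, T. and Nguyen, B. T. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

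Riis, S. Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics*, 2007.

Sethuraman, M. G., Lopez, R., Mohan, R., Fekri, F., Biancalani, T., and Hütter, J.-C. NODAGS-Flow: Nonlinear cyclic causal structure learning. *AISTATS*, 2023.

Wei, D., Gao, T., and Yu, Y. DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*, 2020.

Zheng, X., Aragam, B., Ravikumar, P., and Xing, E. P. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

---

# Supplementary Materials

## A. Theoretical Results

We write $[q]=\{1,\dots,q\}$. We use two elementary properties of the permanent throughout. It is increasing in each entry of a nonnegative matrix, and it is unchanged by conjugation with a positive diagonal matrix.

### A.1 Proof of Theorem 3.2

We use the multihomogeneous Bézout theorem, with each variable in its own group.

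**Theorem A.1 (Bézout; see Morgan and Sommese, 1987).** *Let $P_1,\dots,P_d\in\mathbb C[y_1,\dots,y_d]$ satisfy $\deg_{y_i}P_j\le D_{ij}$, for nonnegative integers $D_{ij}$. The number of common zeros in $\mathbb C^d$ at which the Jacobian is invertible is at most the coefficient of $t_1\cdots t_d$ in $\prod_j\sum_iD_{ij}t_i$. This coefficient is $\operatorname{per}D$.*

We first prove an integer version of Theorem 3.2.

**Lemma A.2.** *Let $X=\prod_i[q_i]$ and $m_1,\dots,m_d:X\to\mathbb Z_{\ge0}$. Let $N$ and $L_{ij}$, for $i\ne j$, be positive integers such that*

1. *$\sum_{b\in[q_j]}m_j(b,x_{-j})\le N$ for all $j$ and $x_{-j}$;*
2. *$|m_j(x)-m_j(x')|<L_{ij}$ whenever $i\neq j$ and $x_{-i}=x'_{-i}$.*

*Then $\sum_{z\in X}\prod_jm_j(z)\le\operatorname{per}D$, where $D_{jj}=N$ and $D_{ij}=(q_i-1)L_{ij}$ for $i\neq j$.*

*Proof.* For a real parameter $\varepsilon$, define
$$P_j^\varepsilon(y)=\sum_{x_{-j}}\Bigg[\prod_{b\in[q_j]}\ \prod_{r=1}^{m_j(b,x_{-j})}(y_j-b-r\varepsilon)\Bigg]\Bigg[\prod_{i\ne j}\ \prod_{b\in[q_i]\setminus\{x_i\}}(y_i-b)^{L_{ij}}\Bigg].$$
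By the first assumption, $\deg_{y_j}P^\varepsilon_j\le N$. For $i\neq j$, we have $\deg_{y_i}P_j^\varepsilon\le(q_i-1)L_{ij}$.

Fix $z\in X$ and substitute $y=z+\varepsilon u$. The summand indexed by $x_{-j}$ has three kinds of factors.

- In the first bracket, the factors with $b=z_j$ become $\varepsilon(u_j-r)$. There are $m_j(z_j,x_{-j})$ of them.
- In the second bracket, a factor with $b=z_i$ is present exactly when $x_i\ne z_i$. It becomes $(\varepsilon u_i)^{L_{ij}}$.
- Every other factor equals a nonzero constant at $\varepsilon=0$.

The summand is therefore divisible by $\varepsilon$ to the power
$$m_j(z_j,x_{-j})+\sum_{i\ne j:\ x_i\ne z_i}L_{ij}.$$
This exponent equals $m_j(z)$ when $x_{-j}=z_{-j}$. Otherwise it is strictly larger than $m_j(z)$, by the second assumption applied one coordinate at a time.

Hence $Q_j(\varepsilon,u)=\varepsilon^{-m_j(z)}P_j^\varepsilon(z+\varepsilon u)$ is a polynomial in $(\varepsilon,u)$, and
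$$Q_j(0,u)=C_{j,z}\prod_{r=1}^{m_j(z)}(u_j-r)\qquad\text{with }C_{j,z}\ne0.$$
The system $Q_1(0,u)=\dots=Q_d(0,u)=0$ has exactly $\prod_jm_j(z)$ solutions. At each of them, the Jacobian in $u$ is diagonal and invertible.

By the implicit function theorem, these solutions persist for all small $\varepsilon>0$. They remain distinct and bounded, and their Jacobians remain invertible. They give $\prod_jm_j(z)$ common zeros of the $P_j^\varepsilon$, each with invertible Jacobian and within distance $O(\varepsilon)$ of $z$.

Since $X$ is finite, one small $\varepsilon$ works for all $z$ and keeps the clusters disjoint. Theorem A.1 gives the result. ∎

*Proof of Theorem 3.2.* Let $\Delta_{ij}$ denote the supremum in Definition 3.1, so that $B_{ij}=c_i\Delta_{ij}$.

**Step 1: finite uniform spaces.** Suppose that each $\mu_i$ is uniform on $[q_i]$. We show that if $\int f_j\,d\mu_j\le s$ for all $j$ and $x_{-j}$, with $s>0$, then
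$$\int\prod_jf_j\,d\mu\le\operatorname{per}(sI+B).\tag{4}$$
For a positive integer $n$, set
$$m_j=\lfloor nf_j/q_j\rfloor,\qquad N=\lceil ns\rceil,\qquad L_{ij}=\lceil n\Delta_{ij}/q_j\rceil+1.$$
Both assumptions of Lemma A.2 hold; for the second, use $|\lfloor a\rfloor-\lfloor b\rfloor|<|a-b|+1$.

Divide the conclusion of the lemma by $n^d$ and let $n\to\infty$. The left side tends to $\int\prod_jf_j\,d\mu$. The matrix $D/n$ tends to the matrix with diagonal $s$ and off-diagonal entries
$$(q_i-1)\Delta_{ij}/q_j=q_iB_{ij}/q_j.$$
This is a diagonal conjugate of $sI+B$, which proves (4).

**Step 2: general spaces.** Replacing $f_j$ by $\min(f_j,M)$ increases neither its integrals nor its influences. By monotone convergence, we may assume that $f_j\le M$ for all $j$.

Keep the coordinates that are already finite and uniform. For every other coordinate $i$, independently draw $q$ samples from $\mu_i$, and replace $\mathcal X_i$ by the uniform space on their $q$ labels. Let $\hat Z$ be the average of $\prod_jf_j$ over the resulting grid. Then $\mathbb E\hat Z=\int\prod_jf_j\,d\mu$, and the influence matrix on the grid is at most $B$.

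Fix $\delta>0$, a sampled coordinate $j$, and labels for the other coordinates. Condition on the samples of those other coordinates. By Hoeffding's inequality, the average of $f_j$ over the $q$ samples of $x_j$ exceeds $1+\delta$ with probability at most $e^{-2q\delta^2/M^2}$.

The number of such averages is polynomial in $q$. So, with probability $1-o(1)$, inequality (4) applies on the grid with $s=1+\delta$. Since always $\hat Z\le M^d$,
$$\int\prod_jf_j\,d\mu\le\operatorname{per}\big((1+\delta)I+B\big)+o(1)\qquad(q\to\infty).$$
Let $q\to\infty$ and then $\delta\to0$. ∎

### A.2 Proof of Theorem 3.3

*Proof.* The column-sum condition makes (2) nonnegative, and its average over $x_j$ is one. Flipping $x_i$ changes it by $2B_{ij}$ in absolute value. Since $c_i=1/2$, the influence matrix is $B$.

Expanding the product gives
$$Z=\sum_{T\subseteq[d]}\ \sum_{\phi:T\to[d]}\ \prod_{j\in T}B_{\phi(j)j}\ \cdot\ \mathbb E_\mu\prod_{j\in T}x_jx_{\phi(j)}.$$
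The expectation is one if every variable occurs an even number of times, and zero otherwise. In the first case, every element of $T$ has a preimage under $\phi$. The domain of $\phi$ has only $|T|$ elements, so $\phi$ is a permutation of $T$. Conversely, every permutation of $T$ gives expectation one.

Writing $B_T$ for the principal submatrix on $T$, we obtain $Z=\sum_T\operatorname{per}B_T=\operatorname{per}(I+B)$. ∎

### A.3 Proof of Lemma 3.5

*Proof.* For a simple cycle $C$, let $w(C)$ be the product of its edge weights. Decompose each permutation into cycles. Then $\operatorname{per}(I+A)$ is the sum of $\prod_{C\in\mathcal F}w(C)$ over all families $\mathcal F$ of vertex-disjoint simple cycles. Dropping the disjointness condition gives
$$\log\operatorname{per}(I+A)\le\sum_C\log(1+w(C))\le\sum_Cw(C).$$
Each simple cycle of length $k$ contributes $k\,w(C)$ to $\operatorname{Tr}A^k$, and all other contributions are nonnegative. This proves the first inequality.

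For the second, fix $r>h_\rho(A)$ and set $u^\top=\mathbf 1^\top\sum_{k\ge0}(A/r)^k$. Then $u>0$ and $u^\top A\le ru^\top$. After replacing $A_{ij}$ by $u_iA_{ij}/u_j$, we may assume that all column sums are at most $r$.

The function $\operatorname{per}(I+A)$ is affine in each column of $A$. Consider its maximum over nonnegative matrices with zero diagonal and column sums at most $r$. It is attained at a matrix in which every column is zero or has a single nonzero entry, equal to $r$.

Each node of that matrix has at most one parent, so its cycles are vertex-disjoint. If their lengths are $k_1,k_2,\ldots\ge2$, the maximum equals
$$\prod_l(1+r^{k_l})\le\prod_l(1+r^2)^{k_l/2}\le(1+r^2)^{d/2}.$$
Let $r$ decrease to the spectral radius of the original matrix. ∎

### A.4 Proofs of Theorems 4.2 and 4.3

We first bound the score in all regimes at once. Define
$$Z_t(\theta)=\int\prod_{j\notin I_t}p_j(x_j\mid x_{-j};\theta)\prod_{j\in I_t}p_j^*(x_j;t)\,d\mu.$$
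The ratio $\prod_{j\notin I_t}p_j/p_j^*$ has expectation at most $Z_t(\theta)$ under $p^*(\cdot\,;t)$. Jensen's inequality gives
$$S(\theta)-S^*\le\sum_t\pi_t\log Z_t(\theta).\tag{5}$$
The factors in $Z_t$ have influence matrix $B_\theta$ with the columns in $I_t$ set to zero. On a $\kappa$-calibrated class, Theorem 3.2 therefore yields
$$S(\theta)-S^*\le\log\operatorname{per}(I+\kappa A_\theta).\tag{6}$$

*Proof of Theorem 4.2.* By (6) and Lemma 3.5,
$$S(\theta)-S^*\le\sum_{k\in\mathcal L(E)}\frac{\kappa^k}{k}\operatorname{Tr}A_\theta^k\le\Big(\max_{k\in\mathcal L(E)}\frac{\kappa^k}{ka_k}\Big)h_a(A_\theta).$$
This proves sufficiency. The full binary class has $\kappa=1$.

For the lower bound, take $k\in\mathcal L(E)$. Relabel the nodes so that $E$ contains the cycle $1\to\dots\to k\to1$. Use model (2) with weight $w\in(0,1)$ on these edges and zero elsewhere.

Let the data be observational, with $p^*\propto\prod_jp_j$. This is an Ising model on the cycle, together with independent uniform variables. It factorizes over the DAG in which each $j\in\{2,\dots,k\}$ has parents $\{1,j-1\}$. By (1) and Theorem 3.3,
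$$S(\theta)-S^*=\log(1+w^k),\qquad h_a(A_\theta)=k\sum_{l\ge1}a_{lk}w^{lk}.$$
As $w\to0$, the ratio of these quantities tends to $1/(ka_k)$. No smaller weight is sufficient. ∎

*Proof of Theorem 4.3.* By (6) and Lemma 3.5,
$$S(\theta)-S^*\le\tfrac d2\log\big(1+\kappa^2h_\rho(A_\theta)^2\big).$$
The two sufficient weights follow from $\log(1+r^2)\le0.82\,r$ and $\log(1+r^2)\le r^2$.

To check the first of these, let $\varphi(r)=\log(1+r^2)/r$. Its derivative has the sign of
$$\psi(r)=\frac{2r^2}{1+r^2}-\log(1+r^2).$$
The function $\psi$ starts at zero, increases on $[0,1]$, and then decreases to $-\infty$. Since $\psi(1.95)>0.01$, the maximizer $r_*$ of $\varphi$ exceeds $1.95$. Then $\psi(r_*)=0$ gives $\varphi(r_*)=2r_*/(1+r_*^2)<0.82$.

For the lower bounds, use model (2) on $\lfloor d/2\rfloor$ disjoint 2-cycles of edge weight $w\in(0,1)$, with observational data from $p^*\propto\prod_jp_j$. This distribution factorizes over a DAG with one edge per pair. We have
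$$S(\theta)-S^*=\lfloor d/2\rfloor\log(1+w^2),\qquad h_\rho(A_\theta)=w.$$
Letting $w\to1$ gives $\gamma^*(h_\rho)\ge\lfloor d/2\rfloor\log2$. Letting $w\to0$ gives $\gamma^*(h_\rho^2)\ge\lfloor d/2\rfloor$. ∎

Since $\varphi$ increases on $(0,1]$, the same proof gives the exact threshold $\frac d2\log2$ for even $d$ among binary models with $h_\rho(B_\theta)\le1$.

### A.5 Proof of Theorem 4.4

*Proof.* Neither $Z_t$ nor $S-S^*$ depends on the reference measure, so we use Lebesgue densities. All constants below are positive and depend only on $R_0$. Write $A=A_\theta$ and $\rho=h_\rho(A)$.

**Upper bound.** The hidden units are bounded. So the means lie in a fixed compact interval, and the standard deviations lie in a fixed compact subset of $(0,\infty)$. Hence $p_j(x_j\mid x_{-j})\le g(x_j)$ for a fixed function $g$ with Gaussian tails. In particular,
$$G=\int g\in[1,\infty),\qquad\int_{|y|>R}g(y)\,dy\le C_1/R^2.$$

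For $R\ge1$ and $|x_j|\le R$, the residual $\epsilon_j=(x_j-m_j)/\sigma_j$ is $O(R)$. By the chain rule, $|\partial_im_j|$ and $|\partial_i\sigma_j|$ are $O(A_{ij})$ everywhere. So there is a constant $C_2$ such that, whenever $|x_j|\le R$,
$$\sup|\partial_im_j|+|\epsilon_j|\sup|\partial_i\sigma_j|\le C_2RA_{ij}.\tag{7}$$

Assume that $\xi=C_2R\rho\le1/2$. Fix a set $T\subseteq[d]$ and the coordinates outside $T$. Consider the map $x_T\mapsto\epsilon_T$ on $[-R,R]^T$.

*The map is injective.* Suppose that $x$ and $x'$ have the same residuals on $T$. Since $x_j=m_j+\epsilon_j\sigma_j$, inequality (7) gives
$$|x_j-x_j'|\le C_2R\sum_{i\in T}A_{ij}|x_i-x_i'|\qquad(j\in T).$$
The matrix on the right has spectral radius at most $\xi<1$. Iterating the inequality gives $x=x'$.

*Its Jacobian is controlled.* The Jacobian determinant is $\det(I-J)/\prod_{j\in T}\sigma_j$, where $J_{ij}=\partial_im_j+\epsilon_j\partial_i\sigma_j$ for $i,j\in T$. The diagonal of $J$ is zero, and by (7) its eigenvalues have modulus at most $\xi$. Thus $\det(I-J)>0$ and
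$$|\log\det(I-J)|\le d\sum_{k\ge2}\xi^k/k\le d\xi^2.$$

Changing variables to $\epsilon_T$ shows that $\prod_{j\in T}p_j$ has integral at most $e^{d\xi^2}$ over $[-R,R]^T$. Now split $\mathbb R^d$ according to the set $T=\{j:|x_j|\le R\}$, and bound the factors outside $T$ by $g$. This gives
$$Z(\theta)\le e^{d\xi^2}\big(1+C_1/R^2\big)^d.$$

Let $\rho_0=\min\{1,1/(4C_2^2)\}$. There are three cases.

- If $\rho=0$, the model is acyclic and $Z=1$.
- If $0<\rho\le\rho_0$, the choice $R=\rho^{-1/2}$ gives $\log Z\le(C_1+C_2^2)\,d\rho$.
- If $\rho>\rho_0$, then $\log Z\le d\log G\le(\log G/\rho_0)\,d\rho$.

So $\log Z\le Cd\rho$ in every case. The same argument applies to the variables outside $I_t$, for any fixed values of the intervened variables. Integrating over those values gives $\log Z_t\le Cd\rho$. By (5), the weight $Cd$ is sufficient.

**Lower bound.** Let $v=\min(R_0,1)$. Take two variables with constant variance $\operatorname{softplus}(0)$ and means
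$$m_1=v\operatorname{sigmoid}(x_2),\qquad m_2=v\operatorname{sigmoid}(x_1).$$
The map $m$ is a smooth contraction, so $x\mapsto x-m(x)$ is a diffeomorphism of $\mathbb R^2$. Its Jacobian determinant is $1-v^2\operatorname{sigmoid}'(x_1)\operatorname{sigmoid}'(x_2)\in(0,1)$. Changing variables shows that this model has finite mass $Z^{(2)}>1$.

Take $\lfloor d/2\rfloor$ disjoint copies, and add an independent variable if $d$ is odd. The resulting model has $\rho=1$. Let $p^*\propto\prod_jp_j$. This density is bounded above and below by multiples of Gaussian densities, so $S^*$ is finite. By (1), $S(\theta)-S^*=\lfloor d/2\rfloor\log Z^{(2)}$, and every sufficient weight is at least this large. ∎

### A.6 Proof of Theorem 4.5

*Proof.* Choose a sufficient weight $\gamma_0<\gamma$, and define
$$F(\theta)=S^*-S(\theta)+\gamma h(A_\theta)\ \ge\ (\gamma-\gamma_0)\,h(A_\theta)\ \ge\ 0.$$
The spectral radius is continuous, and a PST constraint is an increasing limit of continuous functions. So $F$ is lower semicontinuous.

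If $F(\theta)=0$, then $A_\theta$ is acyclic. For acyclic $A_\theta$, the model defines a probability distribution in each regime, and $F(\theta)$ is the $\pi$-weighted sum of the KL divergences between the true distributions and these. Hence the zero set of $F$ is exactly $\Theta_0$.

Let $n_0$ be the smallest number of edges of a model in $\Theta_0$. The set $\{\theta:|A_\theta|\le n_0-1\}$ is compact and disjoint from $\Theta_0$. So there is $\delta>0$ with $F\ge\delta$ on this set. Take any $\lambda>0$ with $\lambda n_0<\delta$.

Maximizing the penalized objective amounts to minimizing $F(\theta)+\lambda|A_\theta|$.

- If $|A_\theta|<n_0$, this quantity is at least $\delta>\lambda n_0$.
- If $|A_\theta|\ge n_0$, it is at least $\lambda n_0$. Equality holds exactly when $\theta\in\Theta_0$ and $|A_\theta|=n_0$.

This identifies the maximizers. They are acyclic, and the penalty vanishes on acyclic models, so they are also exactly the solutions of (3). ∎

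### A.7 Proof of Theorem 5.1

*Proof.* Set $\tau_j=\tanh(\eta M_j)/M_j$, or $\tau_j=0$ if $M_j=0$. Then $0\le\tau_j\le\eta$. Convexity of the exponential on $[-M_j,M_j]$ gives
$$e^{\eta g_j}\le\cosh(\eta M_j)\,(1+\tau_jg_j).$$
The functions $1+\tau_jg_j$ are nonnegative and integrate to one in $x_j$. Their influence matrix is at most $\eta B$. Theorem 3.2 and the inequality $\cosh y\le e^{y^2/2}$ give the first claim.

Let $\rho=h_\rho(B)$ and suppose that $\eta\rho<1$. For $k\ge2$, we have $\operatorname{Tr}B^k\le\Lambda\rho^{k-2}$. By Lemma 3.5,
$$\log\mathbb E\,e^{\eta\sum_jg_j}\le\frac{\eta^2V}2+\sum_{k\ge2}\frac{\eta^k\Lambda\rho^{k-2}}k\le\frac{\eta^2(V+\Lambda)}{2(1-\eta\rho)}.$$
This is the sub-gamma condition with variance factor $v=V+\Lambda$ and scale $\rho$. A variable satisfying it exceeds $\sqrt{2vs}+\rho s$ with probability at most $e^{-s}$ (Boucheron et al., 2013, Section 2.4). ∎
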